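# On the Computational Complexity of Optimal Slicing for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sliced mutual information ($\mathcal{SI}^*$) measures dependence through the best distribution of one-dimensional projections whose mean pairwise angle is at least a diversity level $\omega$. Its advantage over uniform slicing presupposes that this nonconvex problem can be solved globally. We show that it can be for a large nonparametric class, and we identify two barriers. Suppose that the joint law has bounded Poincaré constant, and that it either has bounded Fisher information or is log-concave with covariance bounded below. For every fixed $\omega<\pi/2$ and every fixed additive error, a feasible near-optimal slicing distribution can then be found from samples in polynomial time, in all sufficiently large dimensions. The exponent depends on the fixed parameters and is not explicit. When $\omega$ approaches $\pi/2$ polynomially fast in the dimension, approximating $\mathcal{SI}^*$ within any constant factor is NP-hard, even for strongly log-concave laws with Gaussian marginals. When the Poincaré inequality is weakened to a covariance bound, the same approximation is NP-hard at every fixed $\omega<\pi/2$.

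## 1 Introduction

Sliced mutual information (Goldfeld and Greenewald, 2021) replaces the mutual information (MI) of two random vectors by its average over uniformly random one-dimensional projections. In high dimension, most projections miss the dependence. Fayad and Ibrahim (2023) therefore optimize the distribution of the projections, subject to a constraint that keeps them spread out. Without this constraint, their measure $\mathcal{SI}^*$ is the max-sliced MI of Tsur et al. (2023).

The case for $\mathcal{SI}^*$ is scalability. However, its statistical analysis takes the supremum over slicing distributions as given, while its implementation uses gradient ascent. Semenenko et al. (2025) question whether this optimization is affordable at all. For Gaussian data, the unconstrained problem is canonical correlation analysis. Beyond Gaussian or planted models, we know of no algorithm with a global guarantee, and of no proof that one is impossible.

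**Our contribution.** We give an algorithm and two matching obstructions, one for each of its main hypotheses.

- **An approximation scheme (Sections 3.2 and 4).** For data with bounded Poincaré constant, we list in polynomial time, to any fixed accuracy, all joint laws of a fixed number of projections, together with the angles between them. Add bounded Fisher information, or log-concavity with covariance bounded below. We then obtain a polynomial-time additive approximation scheme for $\mathcal{SI}^*$ at each fixed diversity level below $\pi/2$, in large enough dimension.
- **Diversity creates hardness (Section 3.3).** On the same class of data, constant-factor approximation becomes NP-hard when the diversity level is polynomially close to $\pi/2$.
- **Smoothness alone is insufficient (Section 3.3).** The error bound of Fayad and Ibrahim is expressed through the covariance and the Fisher information. With only these two bounded, constant-factor approximation is NP-hard at every fixed diversity level below $\pi/2$.

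## 2 Background

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. $P_E$ is the orthogonal projection onto $E$, and $W_2$ is the quadratic Wasserstein distance. The letters $N,N',N_1,N_2$ denote independent standard Gaussian vectors. Constants $C$ depend only on the parameters declared fixed.

For a symmetric tensor $T$ of order $j\ge2$, put
$$\|T\|_\flat=\max_{|v|=1}\|T(v,\cdot)\|_F .$$
For matrices this is the operator norm. If $\|T\|_\flat\le1$ and the $x_i$ are unit vectors, then
$$|T(x_1,\dots,x_j)|\le1,\qquad\text{and, for } j\ge3,\qquad \|T(\cdot,\cdot,x_3,\dots,x_j)\|_F\le 1. \tag{1}$$

**Information theory.** We write $h$ for differential entropy and $\mathcal I$ for MI. If $Z$ has density $p$, its Fisher information matrix is $J(Z)=\mathbb E[\nabla\log p(Z)\,\nabla\log p(Z)^\top]$. Its *Poincaré constant* is the least $\kappa$ such that $\operatorname{Var}f(Z)\le\kappa\,\mathbb E|\nabla f(Z)|^2$ for all smooth $f$. Linear test functions give $\operatorname{Cov}(Z)\preceq\kappa I$.

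**Computation.** Our algorithms work in real arithmetic, with Gaussian sampling and eigendecomposition available at polynomial cost. Our NP-hardness statements concern explicit rational inputs.

## 3 Definitions and Theorems

### 3.1 Slicing policies and regular distributions

**Definition 1** (Fayad and Ibrahim, 2023). *The diversity of a probability measure $\mu$ on a sphere is $\mathcal D(\mu)=\iint\arccos|x^\top y|\,d\mu(x)\,d\mu(y)$. A slicing policy is a probability measure $\sigma$ on $\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$. It is feasible if its two marginals have diversity at least $\omega_X$ and $\omega_Y$. Its value is $\int\mathcal I(\theta^\top X;\varphi^\top Y)\,d\sigma(\theta,\varphi)$, and $\mathcal{SI}^*(X;Y)$ is the supremum of the values of feasible policies.*

The uniform measure on $K$ orthonormal vectors has diversity $\frac\pi2(1-1/K)$.

**Definition 2.** *Let $\kappa\ge1$. A random vector $Z$ is $\kappa$-regular if its Poincaré constant is at most $\kappa$ and at least one of the following holds:*

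1. *$J(Z)\preceq\kappa I$;*
2. *$Z$ is log-concave and $\operatorname{Cov}(Z)\succeq\kappa^{-1}I$.*

**Motivating example.** Let $X$ be standard Gaussian and $Y=F(X)+N$, where $F$ is any $L$-Lipschitz map, such as a deep network. Then $(X,Y)$ is a $(1+L)$-Lipschitz image of a Gaussian vector. Its score in the direction $(a,b)$ has second moment $|a|^2+\mathbb E|b-\nabla F(X)a|^2$. Hence $(X,Y)$ is $(1+L)^2$-regular. The map $F$ need have no low-dimensional structure, and $X$ and $Y$ may be uncorrelated.

**Remark 1.** Recent proofs of the Kannan–Lovász–Simonovits (KLS) conjecture bound the Poincaré constant of a log-concave vector by a universal multiple of $\|\operatorname{Cov}(Z)\|$ (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). Thus every log-concave vector with covariance eigenvalues in $[1/\kappa,\kappa]$ is $C\kappa$-regular. Our proofs do not use this fact.

### 3.2 Computing optimal slices

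Let $Z\in\mathbb R^n$, $n\ge2$, and let $F_1,\dots,F_r$ be given nonzero subspaces of $\mathbb R^n$. Call $W\in\mathbb R^{n\times r}$ *admissible* if its $a$-th column is a unit vector in $F_a$ for each $a$. Let $\nu_W$ be the law of $W^\top(Z-\mathbb EZ)$.

**Theorem 1** (Listing all slices). *Fix $\kappa$, $r$ and $\epsilon>0$. There are a constant $C$, a finite set $\mathcal N$ of laws on $\mathbb R^r$, and a randomized algorithm with the following guarantee. If $Z$ has Poincaré constant at most $\kappa$, the algorithm uses $n^C$ samples and time $n^C$. It returns a list of pairs $(W,\nu)$ with $W$ admissible and $\nu\in\mathcal N$. With probability at least $0.9$:*

1. *Every listed pair satisfies $W_2(\nu_W,\nu)\le\epsilon$.*
2. *For every admissible $W_*$ there is a listed pair such that $W_2(\nu_{W_*},\nu)\le\epsilon$ and the entries of $W^\top W-W_*^\top W_*$ are at most $\epsilon$ in absolute value.*

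*Proof.* See Appendix A.1. □

One list therefore maximizes every fixed Lipschitz function of $(\nu_W,W^\top W)$ up to $O(\epsilon)$. In particular, it solves projection pursuit globally for every such index. For $\mathcal{SI}^*$ we can also meet the diversity constraint exactly.

**Theorem 2** (Approximation scheme). *Fix $\kappa\ge1$ and $\beta,\epsilon\in(0,1)$. There are a constant $C$ and a randomized algorithm with the following guarantee. Let $(X,Y)$ be $\kappa$-regular, and put $n=d_x+d_y$. Assume that either $\omega_X=0$, or $\omega_X\le\pi/2-\beta$ and $d_x\ge C$. Assume the same for $\omega_Y$ and $d_y$.*

*From $n^C$ samples and in time $n^C$, the algorithm returns, with probability at least $0.9$, a number $\widehat V$ and a feasible policy $\widehat\sigma$ with at most $C$ atoms such that*
$$\int\mathcal I(\theta^\top X;\varphi^\top Y)\,d\widehat\sigma\ \ge\ \mathcal{SI}^*(X;Y)-\epsilon,\qquad |\widehat V-\mathcal{SI}^*(X;Y)|\le\epsilon .$$

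*Proof.* See Appendix A.2. □

Taking $\omega_X=\omega_Y=0$ gives an approximation scheme for the max-sliced MI of $\kappa$-regular pairs, with one-dimensional slices, in all dimensions.

### 3.3 Hardness

The next result shows that $\beta$ cannot be allowed to decay polynomially in Theorem 2.

**Theorem 3** (Hardness from diversity). *Fix $R>1$ and $a\in(0,1)$. There is an $\epsilon>0$ for which it is NP-hard to distinguish $\mathcal{SI}^*(X;Y)\ge R\epsilon$ from $\mathcal{SI}^*(X;Y)\le\epsilon$. This holds on instances with the following properties:*

1. *$d_x=d_y=d$ and $\omega_X=\omega_Y=\frac\pi2(1-1/K)$, for a given integer $K\le d^a$.*
2. *Each of $X$ and $Y$ is Gaussian.*
3. *The pair has an explicitly given density $e^{-V}$ with $\frac18I\preceq\nabla^2V\preceq4I$. In particular, it is $8$-regular.*

*Proof.* See Appendix A.3. □

Theorem 2 applies to these same distributions at every fixed diversity level below $\pi/2$. The hardness is thus caused by the constraint itself.

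**Theorem 4** (Hardness without a Poincaré inequality). *There is an absolute constant $c>0$ such that the following holds for all fixed $\beta,\epsilon\in(0,1)$ with $\epsilon<c\sqrt\beta$. Let $(X,Y)$ be given explicitly as a mixture of Gaussians with identity covariance, satisfying $\operatorname{Cov}(X,Y)\preceq5I$ and $J(X,Y)\preceq I$ as a joint vector. It is NP-hard to distinguish the following cases:*

1. *$\mathcal{SI}^*(X;Y)\ge c\sqrt\beta$ for all $\omega_X,\omega_Y\le\pi/2-\beta$.*
2. *$\mathcal I(\theta^\top X;\varphi^\top Y)\le\epsilon$ for all unit $\theta,\varphi$.*

*Proof.* See Appendix A.4. □

Unless P = NP, no polynomial-time algorithm can therefore tell, for all smooth data, whether optimizing the slices gains anything appreciable over uniform slicing.

## 4 The Search Algorithm

The law of a slice is nearly determined by finitely many cumulants. These are polynomials in the slicing directions, and the Poincaré inequality bounds their tensors in $\|\cdot\|_\flat$. Theorem 1 will follow from a general statement about such polynomials.

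**Proposition 1.** *Fix $k,q,B_0$ and $\epsilon>0$. Let $T_1,\dots,T_q$ be symmetric tensors on $\mathbb R^m$, $m\ge2$, with orders in $\{2,\dots,k\}$ and $\|T_l\|_\flat\le B_0$. Put $P_l(w)=T_l(w,\dots,w)$. A randomized algorithm running in time $m^C$ returns a list $\mathcal L\subset\{|w|\le3\}$ with the following property. With probability at least $0.99$, for every $|w|\le1$ there is $w'\in\mathcal L$ such that $\max_l|P_l(w')-P_l(w)|\le\epsilon$.*

Rescale so that $B_0=1$. Let $Q$ index the tensors of order two, written as matrices $A_l$; add the zero matrix if there are none. The parameters are a small $\delta>0$ and a large integer $D$, both independent of $m$. If $m\le D$, a grid suffices. Otherwise we take the union of the outputs of polynomially many independent runs of the following procedure.

**Algorithm 1.**

1. Take a finite $\delta$-net $\mathcal U$ of the unit sphere of $\mathbb R^Q$. For $\lambda\in\mathcal U$, let $\Pi_\lambda$ project onto $D$ eigenvectors of $\sum_{l\in Q}\lambda_lA_l$ with the largest eigenvalues. Let $E_0$ be the sum of the ranges of the $\Pi_\lambda$.
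2. Put $S=\lceil\delta^{-2}\rceil$ and $t=2\delta^{-1}\sqrt{2\log 2m}$. For $s=0,\dots,S-1$:
   - For each $l\notin Q$, contract all but two slots of $T_l$ with a fresh tensor $G$ of independent standard Gaussians.
   - Let $H_{l,s}$ be the span of the eigenvectors of $t^{-1}T_l(\cdot,\cdot,G)$ with eigenvalues of modulus above $2\delta$. Replace it by $\{0\}$ if its dimension exceeds $\delta^{-2}$.
   - Set $E_{s+1}=E_s+\sum_{l\in Q}A_lE_s+\sum_{l\notin Q}H_{l,s}$.
3. Output a $\delta$-net of the ball of radius $3$ in $E_S$.

The dimension of $E_S$ is bounded independently of $m$. Step 2 captures the part of $w$ that matters to the higher-order tensors. The rest of $w$ acts only through the quadratic forms, and can be imitated inside $E_0$.

## 5 Related Work

Optimized slicing distributions were introduced for Wasserstein distances by Nguyen et al. (2021) and adapted to MI by Fayad and Ibrahim (2023). Tsur et al. (2023) solve the unconstrained Gaussian case. Non-Gaussian component analysis (Blanchard et al., 2006; Vempala and Xiao, 2011) recovers informative directions when the law factors across a hidden subspace. We assume no such factorization. Kothari and Steinhardt (2017) certify upper bounds on the directional moments of Poincaré distributions, but do not locate the optimal directions.

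Polynomial optimization on the sphere has approximation schemes whose error is proportional to the Frobenius norm, or to the Frobenius norm of a matrix representation (Barak et al., 2014; Bakshi et al., 2024). Already for the uniform law on a cube, the fourth cumulant has Frobenius norm of order $\sqrt n$, so those guarantees do not apply here. Brandão and Harrow (2015) treat other structured norms by covering nets.

Proposition 1 combines several known ideas. Gaussian contractions with an inverse-polynomial success probability come from tensor decomposition (Ma et al., 2016; Schramm and Steurer, 2017). The Gaussian shift estimate is the one in the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Splitting off a small structured part by an energy increment follows regularity lemmas (Frieze and Kannan, 1999; De and Servedio, 2014). Cumulant bounds and Appell polynomials are central to the KLS papers cited in Remark 1; our Lemma 1 is the elementary implication from Poincaré to cumulants.

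Theorem 3 uses the formula of Motzkin and Straus (1965). The subspace reduction and decoding in Theorem 4 follow Guruswami et al. (2016) and Briët et al. (2017). The largest feasible diversity in a given dimension is the subject of a conjecture of Fejes Tóth (see Bilyk and Matzke, 2019), which we do not use.

## 6 Concluding Remarks

For regular data and a fixed diversity level below $\pi/2$, optimal slicing is solvable to any fixed additive accuracy in polynomial time, in large dimension. Dropping the Poincaré inequality, or asking for polynomially many orthogonal slices, makes it NP-hard.

**Limitations.** The constants in Theorems 1 and 2 come from compactness arguments. For each choice of the fixed parameters, the algorithm stores a finite table that does not depend on the dimension. We give no explicit exponent and do not claim practical efficiency. The error is additive. We leave open the diversity levels that approach $\pi/2$ more slowly than any power of the dimension. Both hardness results are worst-case statements.

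**Broader impact.** The results separate settings in which a small computed value of $\mathcal{SI}^*$ can be trusted from settings in which it may only reflect a failed search.

## A Proofs & Mathematical Details

### A.1 Proof of Theorem 1

#### A.1.1 Proof of Proposition 1

Fix $w$ with $|w|\le1$. We first show that one run of Algorithm 1 approximates the values $P_l(w)$ within $\epsilon/2$ with probability at least $m^{-C}$.

**Step 1: the quadratic forms.** Let $v\perp E_0$ and $|v|\le1$. We claim that there is a matrix $\Sigma\succeq0$ with range in $E_0$ such that
$$\operatorname{tr}\Sigma\le1,\qquad\|\Sigma\|\le1/D,\qquad|\operatorname{tr}(A_l\Sigma)-v^\top A_lv|\le2\sqrt q\,\delta\quad(l\in Q). \tag{2}$$
By scaling, assume $|v|=1$. Put $a=(v^\top A_lv)_{l\in Q}$ and $c_\lambda=(\operatorname{tr}(A_l\Pi_\lambda)/D)_{l\in Q}$. These vectors have norm at most $\sqrt q$.

Since $v$ is orthogonal to the top $D$ eigenvectors of $\sum_l\lambda_lA_l$, we have $\langle\lambda,a-c_\lambda\rangle\le0$ for $\lambda\in\mathcal U$. Hence for every unit $\lambda'$ there is $\lambda\in\mathcal U$ with $\langle\lambda',a-c_\lambda\rangle\le2\sqrt q\,\delta$. By separation, $a$ is within $2\sqrt q\,\delta$ of the convex hull of the $c_\lambda$. The corresponding convex combination of the matrices $\Pi_\lambda/D$ satisfies (2).

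**Step 2: one random contraction.** Let $T=T_l$ have order $j\ge3$, and write $M(B)=T(\cdot,\cdot,B)$. Fix $B=x_3\otimes\dots\otimes x_j$ with unit factors. We claim that
$$\Pr\big[\,\|(I-P_{H_{l,s}})M(B)\|\le3\delta\,\big]\ \ge\ p:=\tfrac12(2m)^{-4/\delta^2}. \tag{3}$$
Write $M(G)=\sum_iG_iM_i$. The $M_i$ are symmetric, and $\sum_i|M_iv|^2=\|T(v,\cdot)\|_F^2\le|v|^2$, so $\sum_iM_i^2\preceq I$. The matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) gives $\mathbb E\|M(G)\|\le\sqrt{2\log2m}=t\delta/2$. Thus the symmetric set $\mathcal A=\{G:\|M(G)\|\le t\delta\}$ has Gaussian measure $\gamma(\mathcal A)\ge1/2$. By symmetry,
$$\gamma(\mathcal A+tB)=e^{-t^2/2}\int_{\mathcal A}\cosh\langle G,tB\rangle\,d\gamma(G)\ge p .$$
On this event $\|t^{-1}M(G)-M(B)\|\le\delta$. By (1), at most $\delta^{-2}$ singular values of $M(B)$ exceed $\delta$. So at most $\delta^{-2}$ singular values of $t^{-1}M(G)$ exceed $2\delta$, and $H_{l,s}$ is not discarded. Then $\|(I-P_{H_{l,s}})t^{-1}M(G)\|\le2\delta$, which proves (3).

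**Step 3: energy increment.** Put $u_s=P_{E_s}w$ and $v_s=w-u_s$. Call $s$ *settled* if both of the following hold:

- $|v_s^\top A_lu_s|\le4\delta$ for all $l\in Q$;
- $|T_l(v_s,x_2,\dots,x_j)|\le4\delta$ for all $l\notin Q$ and all unit $x_2,\dots,x_j$.

Condition on $E_s$. If the first condition fails, then $|P_{E_{s+1}}v_s|>4\delta$, because $A_lu_s\in E_{s+1}$ has norm at most $1$. If the second fails, apply (3) to a violating $B=x_3\otimes\dots\otimes x_j$. With probability at least $p$,
$$4\delta<|v_s^\top M(B)x_2|\le|P_{H_{l,s}}v_s|+3\delta .$$
So an unsettled step has $|u_{s+1}|^2>|u_s|^2+\delta^2$ with conditional probability at least $p$. This increase cannot occur at all $S$ steps. Hence some $s<S$ is settled with probability at least $p^S$.

**Step 4: replacing the remainder.** Let $u=u_s$ and $v=v_s$ at a settled step. Then $v\perp E_0$; take $\Sigma$ from (2). Telescoping over the slots of $T_l$ gives
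$$|P_l(w)-P_l(u)|\le4k\delta\quad(l\notin Q),$$
while
$$|P_l(w)-P_l(u)-\operatorname{tr}(A_l\Sigma)|\le(8+2\sqrt q)\delta\quad(l\in Q).$$

Let $g\sim\mathcal N(0,\Sigma)$, so that $u+g\in E_S$. Each moment of $|g|$ is bounded by a constant, since $\operatorname{tr}\Sigma\le1$. For $l\in Q$ we have $\mathbb EP_l(u+g)=P_l(u)+\operatorname{tr}(A_l\Sigma)$. For $l\notin Q$, of order $j$, (1) gives $\|\nabla^2P_l(x)\|_F\le k^2|x|^{j-2}$. Since $\|\Sigma\|_F\le D^{-1/2}$,
$$|\mathbb EP_l(u+g)-P_l(u)|=\frac12\left|\int_0^1\mathbb E\big\langle\Sigma,\nabla^2P_l(u+\sqrt y\,g)\big\rangle\,dy\right|\le\frac{C_k}{\sqrt D}.$$
For every $l$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}P_l(u+g)\le\|\Sigma\|\,\mathbb E|\nabla P_l(u+g)|^2\le C_k/D .$$
Also $\Pr[|g|>2]\le1/4$.

Take $\delta$ small and $D$ large in terms of $k,q,\epsilon$. By Chebyshev's inequality, some realization $w'=u+g$ has $|w'|\le3$ and $\max_l|P_l(w')-P_l(w)|\le\epsilon/4$. Each $P_l$ is $k3^{k-1}$-Lipschitz on the ball of radius $3$. So a point of the output net has error at most $\epsilon/2$.

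**Step 5: all $w$ at once.** The image of the unit ball under $(P_l)_l$ lies in $[-1,1]^q$. Choose $C$ vectors whose images are $\epsilon/2$-dense in it. After $Cp^{-S}$ runs, all of them are approximated with probability at least $0.99$. ∎

#### A.1.2 Cumulants

Assume $\mathbb EZ=0$. The Poincaré inequality implies $\mathbb E\exp(|v^\top Z|/C)\le2$ for unit $v$ (Gromov and Milman, 1983). Put $\Lambda(\xi)=\log\mathbb Ee^{\xi^\top Z}$ near the origin. The $j$-th cumulant tensor is $\Lambda_j=\nabla^j\Lambda(0)$.

**Lemma 1.** *For $j\ge2$, $\|\Lambda_j\|_\flat\le(j-1)!\,\kappa^{j/2}$.*

*Proof.* Define the Appell tensors $\mathsf A_i$ by
$$e^{\xi^\top z-\Lambda(\xi)}=\sum_{i\ge0}\langle \mathsf A_i(z),\xi^{\otimes i}\rangle/i! .$$
For a symmetric tensor $B$ of order $i$, let $p_B=\langle \mathsf A_i,B\rangle$. Taking expectations and derivatives of this identity shows that, for $i\ge1$,
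$$\mathbb Ep_B(Z)=0,\qquad \partial_ap_B=i\,p_{B(e_a,\cdot)} .$$
The Poincaré inequality gives $\mathbb Ep_B^2\le\kappa i^2\sum_a\mathbb Ep_{B(e_a,\cdot)}^2$. By induction, $\mathbb Ep_B^2\le\kappa^i(i!)^2\|B\|_F^2$.

Expanding $\partial_v\Lambda(\xi)=\mathbb E[v^\top Z\,e^{\xi^\top Z-\Lambda(\xi)}]$ gives $\Lambda_{i+1}(v,B)=\mathbb E[v^\top Z\,p_B(Z)]$. Cauchy–Schwarz finishes the proof. □

By Hölder's inequality, every $\nu_W$ belongs to the class $\mathcal K_r$ of centered laws on $\mathbb R^r$ with $\int e^{|x|/C_0}d\nu\le2$, where $C_0=C_0(\kappa,r)$. This class is compact in $W_2$, and all moments are continuous on it.

**Lemma 2.** *For each $\epsilon>0$ there are $k$ and $\eta>0$ with the following property. Two laws in $\mathcal K_r$ whose cumulants of orders $2,\dots,k$ differ entrywise by at most $\eta$ are within $\epsilon$ in $W_2$.*

*Proof.* Otherwise compactness gives two distinct laws in $\mathcal K_r$ with the same moments of all orders. This is impossible for laws with an exponential moment. □

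#### A.1.3 Conclusion

Take $k$ and $\eta\le1$ from Lemma 2. Choose a finite $\mathcal N\subset\mathcal K_r$ whose cumulant arrays, up to order $k$, are $\eta/4$-dense in those of $\mathcal K_r$.

Empirical cumulants of order at least two are translation invariant, so we may assume $\mathbb EZ=0$ in analyzing them. The coordinates of $Z$ have bounded moments of order $2k$. By Chebyshev's inequality and a union bound, $n^C$ samples give empirical tensors with $\|\widehat\Lambda_j-\Lambda_j\|_F\le\eta/8$ for $2\le j\le k$, with probability at least $0.99$.

For $w=(w_1,\dots,w_r)\in\mathbb R^{rn}$, put $L_aw=\sqrt r\,P_{F_a}w_a$. Every admissible matrix equals $(L_1w,\dots,L_rw)$ for a unit vector $w$. Consider the polynomials
$$\langle L_aw,L_bw\rangle,\qquad\widehat\Lambda_j(L_{a_1}w,\dots,L_{a_j}w)\quad(2\le j\le k).$$
Their number is bounded. Their symmetrized tensors have bounded $\flat$-norm, by Lemma 1 and $\|L_a\|\le\sqrt r$. Apply Proposition 1 to them with a small accuracy $\eta'$.

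Discard each output $w'$ for which some $|L_aw'|^2$ differs from $1$ by more than $\eta'$. Normalize the columns $L_aw'$ of the others. This changes each polynomial by at most $C\eta'$. So, for small $\eta'$, every admissible $W_*$ has a listed $W$ whose Gram entries are within $\epsilon$ of its own, and whose true cumulants are within $\eta/2$.

Label each $W$ by the $\nu\in\mathcal N$ nearest to its empirical cumulant array. The cumulants of $\nu$ are then within $\eta/2$ of those of $\nu_W$, and hence within $\eta$ of those of $\nu_{W_*}$. Lemma 2 gives both assertions. ∎

### A.2 Proof of Theorem 2

Let $\mathcal R$ be the class of centered $\kappa$-regular laws on $\mathbb R^2$. Regularity passes to orthogonal projections. For the Fisher information, this is because the projected score is a conditional expectation. For log-concavity, it is Prékopa's theorem. Thus the centered law of $(\theta^\top X,\varphi^\top Y)$ lies in $\mathcal R$.

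**Lemma 3.** *MI is bounded and uniformly $W_2$-continuous on $\mathcal R$.*

*Proof.* Since $\mathcal R$ is totally bounded, it suffices to prove that entropy is uniformly continuous on the centered $\kappa$-regular laws in dimensions one and two. We first show that, uniformly over these laws,
$$h(U+\sqrt t\,N)-h(U)\to0\qquad(t\to0). \tag{4}$$
If $J(U)\preceq\kappa I$, de Bruijn's identity bounds the difference by $\kappa t$.

In the log-concave case, $U$ and $U+\sqrt t\,N$ for $t\le1$ are centered and log-concave, with covariance eigenvalues in $[1/\kappa,\kappa+1]$. Such laws form a compact set in the Wasserstein distance $W_1$. The functional $\nu\mapsto\sup_f\int\log f\,d\nu$, over log-concave densities $f$, is $W_1$-continuous (Dümbgen et al., 2011, Theorem 2.15). It equals $-h$ on this set, which proves (4).

Now couple $U,U'$ with $\mathbb E|U-U'|^2\le\rho^2$. Data processing, subadditivity for independent noises and the Gaussian capacity bound give
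$$\begin{aligned}\mathcal I(U;U+\sqrt{t_1+t_2}\,N)&\le\mathcal I\big(U,U';\,U'+\sqrt{t_1}N_1,\ U-U'+\sqrt{t_2}N_2\big)\\&\le\mathcal I(U';U'+\sqrt{t_1}N_1)+\frac{\rho^2}{2t_2}.\end{aligned}$$
Rewrite this in terms of entropies, and use $h(U)\le h(U+\sqrt{t_1+t_2}\,N)$. In dimension at most two we obtain
$$h(U)\le h(U'+\sqrt{t_1}N)+t_2/t_1+\rho^2/(2t_2).$$
Take $t_1=\rho^{2/3}$ and $t_2=\rho^{4/3}$, apply (4), and exchange $U$ and $U'$. □

Let $B\ge1$ bound MI on $\mathcal R$. Put $s=\min\{\beta/\pi,\epsilon/(8B)\}$ and $\gamma=s\beta/2$. Below, $\omega$ stands for the level of either marginal. Feasible policies exist when $C\ge\pi/(2\beta)$, because orthonormal bases are then diverse enough.

**Step 1: finitely many slices.** Draw $r$ independent pairs from a feasible policy of value at least $\mathcal{SI}^*-\epsilon/8$. The value and the two diversities of the empirical policy have variance $O(1/r)$ and bias $O(1/r)$. So for some $r=r(\kappa,\beta,\epsilon)$ there are $r$ pairs whose uniform policy has value at least $\mathcal{SI}^*-\epsilon/4$ and diversities at least $\omega-\gamma$.

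**Step 2: search.** Apply Theorem 1 to $Z=(X,Y)$, with $r$ columns in $\mathbb R^{d_x}\times\{0\}$, $r$ columns in $\{0\}\times\mathbb R^{d_y}$, and accuracy $\epsilon_1$. Choose $\epsilon_1$ so that:

- changing an inner product by $\epsilon_1$ changes $\arccos|\cdot|$ by at most $\gamma$;
- laws in $\mathcal R$ within $2\epsilon_1$ of each other have MI within $\epsilon/8$.

Each label $\nu$ has $r$ planar marginals, one for each pair. To each marginal assign the MI of some law in $\mathcal R$ within $\epsilon_1$ of it, or $0$ if there is none. The *score* of $\nu$ is the average of these $r$ numbers. The scores form a fixed finite table.

Among the listed matrices whose uniform policies have diversities at least $\omega-2\gamma$, select one with the largest score $\widehat V$. By Step 1 and the second assertion of Theorem 1, one exists and $\widehat V\ge\mathcal{SI}^*-3\epsilon/8$. By the first assertion, its true value $V_0$ satisfies $|V_0-\widehat V|\le\epsilon/8$.

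**Step 3: exact feasibility.** If $\omega_X>0$, choose a unit $\theta_0$ orthogonal to all the selected $\theta$'s; this is possible when $C>r$. Otherwise choose any unit $\theta_0$. Choose $\varphi_0$ in the same way. Let $\widehat\sigma$ give mass $s$ to $(\theta_0,\varphi_0)$ and mass $1-s$ to the selected policy. A constrained marginal has diversity at least
$$(1-s)^2(\omega-2\gamma)+\pi s(1-s)\ \ge\ \omega-2\gamma+2s\beta-\pi s^2\ \ge\ \omega .$$
So $\widehat\sigma$ is feasible. Its value is at least $V_0-sB\ge\widehat V-\epsilon/4\ge\mathcal{SI}^*-5\epsilon/8$. Feasibility also gives $\mathcal{SI}^*\ge\widehat V-\epsilon/4$. ∎

### A.3 Proof of Theorem 3

For $\mathcal J\subset\{1,\dots,d\}$, $\lambda\ge1$ and $0<b\le1/2$, let $(\xi,Y)\in\mathbb R^d\times\mathbb R^d$ have density
$$\prod_{e\in\mathcal J}\big(1+b\sin(\lambda\xi_e)\sin y_e\big) \tag{5}$$
with respect to the standard Gaussian measure. Both $\xi$ and $Y$ are standard Gaussian. Put $m_2=\mathbb E\sin^2N$ for a scalar $N$, and
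$$\psi(x)=e^{-\lambda^2}\sinh(\lambda^2x),\qquad\chi_0=b^2m_2\psi(1).$$

**Lemma 4.** *For every $\tau\in(0,1/2]$ and $\eta>0$ there are an integer $\lambda$ and a rational $b$ such that the following hold for all $d$ and $\mathcal J$.*

1. *The negative log-density of $(\xi,Y)$ has Hessian between $\frac12I$ and $\frac32I$.*
2. *$\mathcal I(\xi_e;Y_e)\ge\chi_0/3$ for $e\in\mathcal J$.*
3. *For every unit $\alpha$, $\mathcal I(\alpha^\top\xi;Y)\le2\chi_0$. If $\alpha_e^2\le1-\tau$ for all $e\in\mathcal J$, then $\mathcal I(\alpha^\top\xi;Y)\le\eta\chi_0$.*

*Proof.* The first assertion holds when $b\lambda^2$ is small. The second follows from $\mathbb E\sin^2(\lambda N)=\psi(1)$ and the inequality $(1+x)\log(1+x)\ge x+x^2/3$ for $|x|\le1/2$.

For the third, we bound MI by the $\chi^2$-divergence from the product of the marginals. Expand (5), and use the orthogonality of the products $\prod_{e\in A}\sin y_e$. This gives
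$$\chi^2=\sum_{\emptyset\ne A\subset\mathcal J}(b^2m_2)^{|A|}\ \Big\|\mathbb E\Big[\prod_{e\in A}\sin(\lambda\xi_e)\,\Big|\,\alpha^\top\xi\Big]\Big\|_{L^2}^2 .$$

Let $\xi,\xi'$ be conditionally independent copies given $\alpha^\top\xi$. Let $\zeta$ be a standard complex Gaussian, so that $|\zeta|^2$ is exponential with mean one. For sign vectors $s,s'$ supported on $A$,
$$\mathbb Ee^{i\lambda(s^\top\xi-s'^\top\xi')}=e^{-\lambda^2|A|+\lambda^2(s^\top\alpha)(s'^\top\alpha)}=e^{-\lambda^2|A|}\,\mathbb Ee^{\lambda(s^\top\alpha)\zeta+\lambda(s'^\top\alpha)\bar\zeta}.$$
Writing each sine as a difference of exponentials, we obtain
$$\chi^2=\mathbb E\prod_{e\in\mathcal J}(1+x_e)-1,\qquad x_e=b^2m_2e^{-\lambda^2}|\sinh(\lambda\alpha_e\zeta)|^2,\qquad\mathbb Ex_e=b^2m_2\psi(\alpha_e^2).$$

Put $r_e=|\alpha_e\zeta|^2$ and $C_\lambda=\lambda^2e^{8\lambda^2}$. Since $|\sinh z|\le|z|e^{|z|}$, we have $x_e\le b^2C_\lambda r_ee^{r_e/8}$. If $b^2C_\lambda\le1/8$, then $1+x_e\le e^{r_e/4}$. The terms of order at least two therefore contribute at most
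$$\mathbb E\Big[\Big(\sum_ex_e\Big)^2\prod_e(1+x_e)\Big]\le b^4C_\lambda^2\,\mathbb E|\zeta|^4e^{|\zeta|^2/2}=16b^4C_\lambda^2 .$$

The function $\psi$ is convex with $\psi(0)=0$. So $\sum_e\psi(\alpha_e^2)\le\psi(1)$ in general. If every $\alpha_e^2\le1-\tau$, the sum is at most $\psi(1-\tau)/(1-\tau)\le2e^{-\lambda^2\tau}\psi(1)$. Choose $\lambda$ large and then $b$ small. □

**The reduction.** We use the following consequence of the PCP theorem (Alon et al., 1995). For every $R'$ there is $\Delta$ such that it is NP-hard, given a graph $\Gamma$ of maximum degree at most $\Delta$ and an integer $a_0$, to distinguish $\operatorname{ind}(\Gamma)\ge a_0$ from $\operatorname{ind}(\Gamma)\le a_0/R'$. Here $\operatorname{ind}$ is the independence number. We may assume $\Delta\ge8$.

Choose $R'$ and $\eta$ with $2\sqrt{\pi/R'}+\eta\le1/(3R)$. Let $t\ge4\Delta^4$ be a power of $4$. Let $H$ be an orthogonal $t\times t$ matrix with entries $\pm t^{-1/2}$. Choose $\tau$ with $3\sqrt{2\tau}\le1/(4t)$, and then $\lambda,b$ from Lemma 4. Put $K=ta_0$ and $\epsilon=\chi_0/(3R)$.

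Give each vertex and each edge of $\Gamma$ a block of $t$ coordinates. Add further coordinates so that $K\le d^a$. Let $\mathcal J$ be the set of vertex coordinates $(v,i)$. For each edge $f=vv'$, set $O_{f,v}=I$ at one endpoint and $O_{f,v'}=H$ at the other. Define the rational matrix $U$ by the columns
$$u_{v,i}=e_{v,i}+\Delta^{-1}\sum_{f\ni v}e_f\otimes O_{f,v}e_i ,$$
its remaining columns being those of the identity. Then $\|U-I\|^2\le2/\Delta\le1/4$ and $1\le|u_{v,i}|^2\le2$.

Write $\hat u_e=u_e/|u_e|$. Two distinct vectors $\hat u_{v,i},\hat u_{v',i'}$ are orthogonal unless $v$ and $v'$ are adjacent. In that case their inner product has modulus at least $1/(2\Delta^2\sqrt t)\ge1/t$.

Set $X=U^{-\top}\xi$. By Lemma 4, the Hessian of the negative log-density of $(X,Y)$ lies between $\frac18I$ and $4I$. The Brascamp–Lieb inequality and the identity $J=\mathbb E\nabla^2V$ show that the pair is $8$-regular. Moreover, $\theta^\top X$ is a positive multiple of $\alpha(\theta)^\top\xi$, where $\alpha(\theta)=U^{-1}\theta/|U^{-1}\theta|$.

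**Completeness.** Take an independent set of size $a_0$, and the uniform policy on the $K$ pairs $(\hat u_{v,i},e_{v,i})$ with $v$ in that set. Both marginals are uniform on $K$ orthonormal vectors. The policy is thus feasible, and its value is at least $\chi_0/3=R\epsilon$.

**Soundness.** Let $\mu$ be the first marginal of a feasible policy. Since $\arcsin x\ge x$ on $[0,1]$,
$$\iint|\theta^\top\theta'|\,d\mu\,d\mu\le\frac{\pi}{2K}. \tag{6}$$
The sets $\mathcal C_e=\{\theta:\alpha(\theta)_e^2>1-\tau\}$, $e\in\mathcal J$, are disjoint. On $\mathcal C_e$, the vector $\alpha(\theta)$ is within $\sqrt{2\tau}$ of the $e$-th coordinate vector, up to sign. So $\theta$ is within $3\sqrt{2\tau}\le1/(4t)$ of $\pm\hat u_e$. It follows that $|\theta^\top\theta'|\ge1/2$ within one set, and $|\theta^\top\theta'|\ge1/(2t)$ between sets belonging to adjacent vertices.

Put $p_v=\sum_i\mu(\mathcal C_{v,i})$ and $p=\sum_vp_v$. By (6) and Cauchy–Schwarz,
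$$\frac\pi{2K}\ \ge\ \frac1{2t}\Big(\sum_vp_v^2+\sum_{v\sim v'}p_vp_{v'}\Big)\ \ge\ \frac{p^2}{2t\operatorname{ind}(\Gamma)},$$
where the second sum is over ordered adjacent pairs. The last inequality is the theorem of Motzkin and Straus (1965). If $\operatorname{ind}(\Gamma)\le a_0/R'$, then $p\le\sqrt{\pi/R'}$. By Lemma 4 and data processing, the value of the policy is at most $(2p+\eta)\chi_0\le\epsilon$. ∎

### A.4 Proof of Theorem 4

We use Smooth Label Cover (Guruswami et al., 2016; see also Briët et al., 2017). An instance is a regular graph on a vertex set $\mathcal V$, with maps $\pi_{f,v}:[L]\to[L']$ for each edge $f$ and endpoint $v$. A labeling $\ell$ satisfies $f=uv$ if $\pi_{f,u}(\ell(u))=\pi_{f,v}(\ell(v))$.

For every $\zeta>0$ there is $t$ such that, for every $\gamma>0$ and suitable constants $L,L'$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies a fraction $\zeta$ of the edges. The instances have three further properties:

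- Every fiber of every $\pi_{f,v}$ has size at most $t$.
- For each $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges $f\ni v$ have $\pi_{f,v}(i)=\pi_{f,v}(i')$.
- Every set containing a fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.

Fix a small $\delta>0$. Take $\zeta=\delta^{10}/64$, and then $\gamma=\delta^{10}/(1024t^4)$.

**The reduction.** Let $\mathcal H\subset\mathbb R^{\mathcal V\times[L]}$ be the subspace of vectors $a$ satisfying
$$\sum_{i:\,\pi_{f,u}(i)=j}a_{u,i}=\sum_{i:\,\pi_{f,v}(i)=j}a_{v,i}\qquad\text{for all edges } f=uv\text{ and all } j. \tag{7}$$
Put $M=\lceil|\mathcal V|^{1/2}\rceil$. Draw independently a uniform vertex $v$, a uniform sign $s$, and $z\in\{-\frac12,2\}^L$ with independent coordinates equal to $2$ with probability $1/5$. These coordinates have mean $0$, variance $1$ and third moment $3/2$. Set
$$X=sM\,P_{\mathcal H}(e_v\otimes z)+N,\qquad Y=se_1+N'.$$
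Pad both vectors with independent Gaussian coordinates to a common dimension $d\ge1+\pi/\beta$.

This is a mixture of $2^{L+1}|\mathcal V|$ Gaussians with identity covariance and rational parameters. Its Fisher information is therefore at most $I$. The vectors $X$ and $Y$ are uncorrelated, and their joint covariance is at most $5I$.

**Completeness.** A satisfying labeling gives the unit vector $\theta=|\mathcal V|^{-1/2}\sum_ve_{v,\ell(v)}\in\mathcal H$. The pair $(\theta^\top X,Y_1)$ has the law of $(\rho sz_1+N,\ s+N')$, where $\rho=M/|\mathcal V|^{1/2}\in[1,2]$. Its coordinates are dependent, since $\mathbb E[(\theta^\top X)^3Y_1]=3\rho^3/2$. By lower semicontinuity in $\rho$, their MI is at least an absolute constant $I_1>0$.

Complete $\theta$ and $e_1$ to orthonormal bases, and pair the basis vectors. Give $(\theta,e_1)$ mass $\sqrt{\beta/\pi}$, and split the remaining mass equally among the other pairs. Both diversities are at least $\frac\pi2\big(1-\frac\beta\pi-\frac1{d-1}\big)\ge\frac\pi2-\beta$. So the first case of the theorem holds with $c=I_1/\sqrt\pi$.

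**Soundness.** Fix a unit $\theta$, and put $a=MP_{\mathcal H}\theta$. Its blocks $a_v\in\mathbb R^L$ satisfy $\mathbb E_v|a_v|^2\le4$, and $\theta^\top X=s\,a_v^\top z+\theta^\top N$. Let
$$\mathcal V'=\{v:\ \max_i|a_{v,i}|\ge\delta,\ |a_v|\le1/\delta\}.$$
We claim that $|\mathcal V'|<\delta|\mathcal V|$. Suppose otherwise.

For $v\in\mathcal V'$, the set $A_v=\{i:|a_{v,i}|\ge\delta/(4t)\}$ has at most $16t^2\delta^{-4}$ elements. Call an edge inside $\mathcal V'$ *good* if the map at each endpoint $v$ is injective on $A_v$. By the last two properties above, the fraction of good edges is at least
$$\delta^2/2-\gamma(16t^2\delta^{-4})^2=\delta^2/4 .$$

For a good edge $f=uv$, choose $i$ with $|a_{u,i}|\ge\delta$, and put $j=\pi_{f,u}(i)$. The left side of (7) has modulus at least $3\delta/4$. So the corresponding fiber at $v$ contains exactly one element $i'$ of $A_v$, and $|a_{v,i'}|\ge\delta/2$.

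Now label each $v\in\mathcal V'$ by a uniformly random $i$ with $|a_{v,i}|\ge\delta/2$. There are at most $4\delta^{-4}$ choices. Each good edge is satisfied with probability at least $\delta^8/16$. Hence some labeling satisfies a fraction $\zeta$ of the edges, a contradiction. This proves the claim.

Since $v$ is independent of $s$, data processing gives, for every $\varphi$,
$$\mathcal I(\theta^\top X;\varphi^\top Y)\le\mathcal I(\theta^\top X;s\mid v)\le(\log2)\,\mathbb E_v\operatorname{TV}\big(a_v^\top z+N,\ -a_v^\top z+N\big),$$
where $N$ is now scalar. For every Borel set $A$, the function $x\mapsto\Pr[x+N\in A]$ has third derivative bounded by an absolute constant. Lindeberg's replacement of the $z_i$ by standard Gaussians thus bounds the total variation distance by $C\sum_i|a_{v,i}|^3$.

The vertices with $\max_i|a_{v,i}|<\delta$ therefore contribute at most $C\delta\,\mathbb E_v|a_v|^2\le4C\delta$. Every other vertex lies in $\mathcal V'$ or has $|a_v|>1/\delta$, and these form a fraction at most $\delta+4\delta^2$. The MI of every pair of slices is thus $O(\delta)$, which is at most $\epsilon$ when $\delta$ is small. ∎
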